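# Stochastic Root Finding for Shortfall Risk Without Differentiability or Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility-Based Shortfall Risk is the root $s^*$ of a decreasing function $g$ that is evaluated by simulation. Limit theorems for its recursive estimators usually require a smooth $g$ with nonzero slope at the root. We construct an estimator $\hat s_n$ that reads $n$ scenarios once, stores a fixed number of reals, permits adaptive importance sampling, and has no step size. If $g$ is continuous with a unique root, then, under moment conditions and continuity of the sampling variance, $\sqrt n\,g(\hat s_n)$ is asymptotically normal. This yields the Polyak-Ruppert variance at a regular root, limit laws at kinks, flat roots and cusps, and asymptotically exact confidence intervals that need no derivative estimate. For bounded losses, plain sampling and a known budget, $-g(\hat s_n)$ differs from a sample mean by $O(n^{-2/3})$, with a constant that depends only on the range of the loss. Over this class, no one-pass algorithm with polylogarithmically many bits has a better exponent.

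*Subject classifications:* shortfall risk; Value-at-Risk; stochastic approximation; stochastic root finding; importance sampling; streaming algorithms.

## 1. Introduction

Capital requirements for realistic portfolios are computed by simulation and should come with a statement of their accuracy. For Utility-Based Shortfall Risk (SR), the requirement is the root $s^*$ of

$$g(s)=E[l(-X-s)]-\lambda, \tag{1}$$

where $X$ is the position, $l$ the loss function and $\lambda$ a threshold.

Dunkel and Weber (2010) combined the Robbins-Monro recursion with importance sampling to find this root. Their Theorem 3.16 concerns a bounded position and a convex, continuously differentiable loss. It states that the averaged iterates are asymptotically normal with variance $\sigma^2/g'(s^*)^2$, where $\sigma^2$ is the sampling variance at the root. This is the variance of Polyak and Juditsky (1992).

Later work on recursive estimators retains conditions on the shape of $g$. Hegde et al. (2021) give finite-sample bounds for SR under upper and lower slope bounds. He et al. (2021) treat adaptive importance sampling for twice differentiable $g$. The ROOT-SGD method of Li et al. (2022) bounds the residual with the sharp leading constant under Lipschitz and strong monotonicity conditions. Yu et al. (2026) use bisection, with one noisy value of $g$ per observation. For a crossing of unknown order $\nu$ and sub-Gaussian noise they obtain the rate $n^{-1/(2\nu)}$ up to logarithms, and at a regular root they obtain an efficient normal limit. Sample average approximation (Hu and Zhang 2018) avoids recursion but stores all scenarios.

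The shape conditions matter. A piecewise linear loss applied to a discrete credit portfolio produces kinks in $g$. At a kink, the Robbins-Monro iterates have a nonnormal limit (Kersting 1978), and constant-step iterates have a bias of the order of the square root of the step (Zhang et al. 2024). We show in §4.1 that even continuous differentiability is insufficient: Theorem 3.16 of Dunkel and Weber does not hold in the generality stated.

We replace averaging by a different recursion and prove

$$\sqrt n\,g(\hat s_n)\Rightarrow\mathcal N(0,\sigma^2)$$

for every continuous decreasing $g$ with a unique root (Theorem 3.6). The remaining hypotheses concern the moments of the simulation output and the continuity of its variance. With plain sampling, second moments suffice for convex losses, and moments of order $2+p$ suffice for all losses. The result rests on a finite-sample bound that involves no slope or modulus of continuity (Theorem 3.2). At a crossing of order $\nu$ it gives the rate $n^{-1/(2\nu)}$ without logarithms, together with the limit law.

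The algorithm uses more information than that of Yu et al.: it evaluates a scenario at two capital levels, and it inverts $l$. Both operations are available in SR estimation because $l$ is known. Proposition 4.2 shows that one value per scenario cannot give the same conclusion.

Two ingredients have precedents. Carrying a residual from one iterate to the next by differences on common scenarios is the device of Nguyen et al. (2017) and Li et al. (2022). For the median of a randomly ordered stream, McGregor and Valiant (2012) attain rank error $n^{1/3+o(1)}$ in constant memory, matching a lower bound of Guha and McGregor (2009). Their result is the closest precedent for our exponent $2/3$. To reach general losses with importance weights, we use a randomized step whose length *on the scale of $g$* is controlled although $g$ is unknown (Lemma 3.1).

Section 2 describes the simulation model. Section 3 contains the algorithm and its analysis. Section 4 proves three negative results for other algorithms, §5 treats a credit portfolio model, and §6 concludes.

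## 2. Value-at-Risk and Utility-Based Shortfall Risk

### 2.1. The Risk Measures

Let $l\colon\mathbb R\to\mathbb R$ be nondecreasing. The shortfall risk of $X$ is $\inf\{s: g(s)\le 0\}$, with $g$ as in (1). A convex $l$ gives a convex risk measure, and $l=\mathbf 1_{(0,\infty)}$ gives Value-at-Risk (VaR) at level $\lambda$.

As in Dunkel and Weber (2010), we work on a known interval $I=[a,b]$ that contains the root. We write $\Pi$ for the projection onto $I$. If $g$ is finite on $I$, it is continuous there whenever $l$ is continuous or $X$ has no atoms.

### 2.2. Importance Sampling

For each $u\in I$, let $P_u$ be a sampling measure intended for the capital level $u$, depending measurably on $u$. A scenario drawn from $P_u$ determines the function

$$H(s)=\bigl(l(-X-s)-\lambda\bigr)\frac{dP}{dP_u}.$$

*Plain sampling* means $P_u=P$ for all $u$. The analysis uses only the following properties.

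**ASSUMPTION 2.1.**

(1) $H$ is nonincreasing on $I$, and $E_uH(s)=g(s)$ for all $u,s\in I$.

(2) $g$ is continuous on $I$, and $g(a)\ge0\ge g(b)$.

(3) $\bar\sigma^2:=\sup_{u,s\in I}\operatorname{var}_uH(s)<\infty$.

**DEFINITION 2.2.** A pair $(B,\tau)$ with $B>0$ and $\tau\ge0$ is *admissible* if

$$E_uD^2\le B\,E_uD+\tau \tag{2}$$

for all $u\in I$ and all increments $D=H(s)-H(s')$ with $a\le s\le s'\le b$.

The algorithm does not need to know $B$, $\tau$ or $\bar\sigma$.

**PROPOSITION 2.3.** *Let Assumption 2.1 hold, and put $W=H(a)-H(b)$.*

(1) *For every $B>0$, the pair $(B,\sup_uE_u[W^2\mathbf 1_{\{W>B\}}])$ is admissible. In particular, some pair $(B,0)$ is admissible if the likelihood ratios are uniformly bounded and either $X$ is bounded, $l$ is bounded, or $l$ is Lipschitz.*

(2) *Let $l$ be convex, and let $\sup_uE_u(H(a')-H(a))^2<\infty$ for some $a'<a$. If $g'_-(b)<0$, or if the likelihood ratios are uniformly bounded, then some pair $(B,0)$ is admissible.*

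**PROOF.** Since $0\le D\le W$, we have $D^2\le BD+W^2\mathbf 1_{\{W>B\}}$. In the special cases of (1), $W$ is bounded.

For (2), convexity gives

$$D\le(s'-s)\,\frac{H(a')-H(a)}{a-a'},\qquad E_uD\ge(s'-s)\,|g'_-(b)|.$$

This proves (2) when $g'_-(b)<0$. If $g'_-(b)=0$, then $l'_+(-X-b)=0$ almost surely, so $l$ is constant or $-X$ is bounded above. With bounded likelihood ratios, $W$ is then bounded. □

Instead of projecting the iterates, we continue $H$ and $g$ outside $I$ with slope $-1$:

$$H(s):=H(\Pi s)-(s-\Pi s),\qquad g(s):=g(\Pi s)-(s-\Pi s).$$

From now on, $g$ denotes this continuous nonincreasing map of $\mathbb R$ onto $\mathbb R$. Every increment of the continued $H$ is an increment on $I$ plus a nonnegative constant. Hence

$$\operatorname{var}_u\bigl(H(s)-H(s')\bigr)\le B\,|g(s)-g(s')|+\tau\qquad(s,s'\in\mathbb R). \tag{3}$$

## 3. A Stochastic Approximation Algorithm Without Step Sizes

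We write $\|\cdot\|$ for the $L^2$ norm. The letter $C$ denotes absolute constants.

### 3.1. The Algorithm

Scenarios are processed in stages. A *schedule* is a 1-Lipschitz function $\psi$ on $[1,\infty)$ with $0\le\psi(x)\le x$. It determines

$$N_0=1600,\qquad r_k=40+\lfloor\psi(N_{k-1})/40\rfloor,\qquad N_k=N_{k-1}+2r_k .$$

Stage $0$ uses $N_0$ scenarios, and stage $k\ge1$ uses $2r_k$. Given the past, the scenarios $H_i$ of stage $k$ are independent draws from $P_{u_k}$, where $u_k\in I$ may depend on the past in any way.

Fix a starting point $m_0\in I$ and a number $z\in\mathbb R$. The value $z=0$ gives the point estimate, and other values give confidence limits. Put $Y_i=H_i(m_0)$ in stage $0$ and $Y_i=H_i(m_{k-1})$ in stage $k\ge1$. Let

$$Q_k=\sum_{j\le N_k/2}(Y_{2j}-Y_{2j-1})^2,\qquad T_0=\sum_{i\le N_0}Y_i+z\sqrt{Q_0}.$$

Stage $k\ge1$ has two steps.

- **Move.** Put $v_k=T_{k-1}/N_{k-1}$ and $\vartheta_k=r_k|v_k|/2$. Give each of the first $r_k$ scenarios an independent standard exponential variable $\varepsilon_i$. With $i$ ranging over these scenarios, set

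$$m_k=\begin{cases}\min_i\ \inf\{s\ge m_{k-1}: H_i(m_{k-1})-H_i(s)\ge\vartheta_k\varepsilon_i\},&v_k>0,\\[2pt] \max_i\ \sup\{s\le m_{k-1}: H_i(s)-H_i(m_{k-1})\ge\vartheta_k\varepsilon_i\},&v_k<0,\\[2pt] m_{k-1},&v_k=0.\end{cases} \tag{4}$$

- **Update.** Use the other $r_k$ scenarios to measure the move:

$$T_k=T_{k-1}+\sum_{i=N_{k-1}+1}^{N_k}Y_i+\frac{N_k}{r_k}\sum_{i=N_k-r_k+1}^{N_k}\bigl(H_i(m_k)-H_i(m_{k-1})\bigr)+z\bigl(\sqrt{Q_k}-\sqrt{Q_{k-1}}\bigr). \tag{5}$$

After $n$ scenarios, the estimate is $\hat s_n=m_K$, where $K$ is the last index with $N_K\le n$. For $n<N_0$ we set $\hat s_n=m_0$.

Only a running extremum and a few sums are stored. Each scenario is evaluated at most twice and inverted at most once, through the generalized inverse of $l$. It is then discarded.

### 3.2. Finite-Sample Error

The first result shows that (4) acts as a damped Newton step on the scale of $g$.

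**LEMMA 3.1.** *Let Assumption 2.1 hold, let $(B,\tau)$ be admissible, and put $\beta=\tau/B$ and $\Delta_k=g(m_{k-1})-g(m_k)$. Conditionally on the past at the start of stage $k$,*

$$\|v_k-\Delta_k\|\le\frac{|v_k|}{\sqrt2}+\frac{\sqrt2B}{r_k}+\beta,\qquad E|\Delta_k|\le\frac{|v_k|}2+\frac B{r_k}+\beta .$$

**PROOF.** Write $m=m_{k-1}$ and omit the index $k$ on $v,r,\vartheta,\Delta$. The case $v=0$ is trivial, and by symmetry we may take $v>0$.

Given $x\ge0$, choose $s\ge m$ with $g(m)-g(s)=x$, and let $D_i=H_i(m)-H_i(s)$. If $D_i<\vartheta\varepsilon_i$ for all $i$, then $m_k\ge s$. Otherwise $m_k\le s$. Therefore

$$P(\Delta>x)\le\bigl(Ee^{-D/\vartheta}\bigr)^r\le P(\Delta\ge x),$$

where $D$ has the law of $D_i$. By Jensen's inequality, the middle term is at least $e^{-2x/v}$.

For an upper bound, write $D=D_0+t$, where $D_0$ is an increment on $I$ and $t\ge0$ is constant. Put $y=ED_0=x-t$. If $y>0$, the inequality $1-e^{-w}\ge w/(1+w)$, the Cauchy-Schwarz inequality and (2) give

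$$1-Ee^{-D_0/\vartheta}\ge E\frac{D_0}{\vartheta+D_0}\ge\frac{y^2}{\vartheta y+ED_0^2}\ge\frac{y^2}{(\vartheta+B)(y+\beta)}\ge\frac{y-\beta}{\vartheta+B}.$$

The resulting inequality also holds for $y=0$. It follows that

$$\bigl(Ee^{-D/\vartheta}\bigr)^r\le\exp\Bigl(-\frac{x-\beta}{v/2+B/r}\Bigr).$$

By the quantile coupling, a copy of $\Delta$ and a standard exponential variable $\varepsilon$ satisfy

$$\tfrac v2\,\varepsilon\le\Delta\le\tfrac v2\,\varepsilon+\tfrac Br\,\varepsilon+\beta .$$

Both claims follow, since $\|1-\varepsilon/2\|=1/\sqrt2$ and $\|\varepsilon\|=\sqrt2$. □

Define the simulation noise, its partial sums, and the remainder by

$$\xi_i=Y_i-g(\hat s_{i-1}),\qquad S_n=\sum_{i\le n}\xi_i,\qquad R_n=g(\hat s_n)+\frac{S_n+z\sqrt{Q_K}}{n}.$$

The process $(S_n)$ is a martingale. Put $\kappa=(1+|z|)\bar\sigma$ and $\varphi=1+\psi$.

**THEOREM 3.2.** *Let Assumption 2.1 hold. For every schedule, every admissible pair $(B,\tau)$ and every $n\ge N_0$,*

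$$n\|R_n\|\le C\Biggl[\kappa\sqrt{\varphi(n)}+\frac{n\tau}B+B\int_1^n\frac{dx}{\varphi(x)}+\biggl(\int_1^n\Bigl(\frac{\kappa Bx}{\varphi(x)^{3/2}}+\frac{B^2x^2}{\varphi(x)^3}+\frac{\tau x^2}{\varphi(x)^2}\Bigr)dx\biggr)^{1/2}\Biggr]. \tag{6}$$

**PROOF.** *Step 1: Preliminaries.* The definition of $r_k$ gives $r_k\le N_{k-1}/20$ and $|r_{k+1}-r_k|\le r_k/20+1\le3r_k/40$. Hence

$$N_k\le1.1\,N_{k-1},\qquad 1/1.1\le r_{k+1}/r_k\le1.1. \tag{7}$$

For $x\in[N_{k-1},N_k]$ we have $38r_k-1600\le\psi(x)\le42r_k$. Thus $r_k/\varphi(x)$ and $N_k/x$ lie between positive absolute constants.

By (2), $(E_uW)^2\le BE_uW+\tau$, and so $|g(m_0)|\le E_uW\le B+\beta$. This proves (6) when $K=0$, because then $n\le1760$ and $\int_1^n dx/\varphi\ge1$. Assume from now on that $K\ge1$.

*Step 2: Two identities.* The error made in measuring the move is

$$\eta_k=\frac{N_k}{r_k}\sum_{i=N_k-r_k+1}^{N_k}\bigl(H_i(m_k)-H_i(m_{k-1})+\Delta_k\bigr).$$

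Put $A_k=S_{N_k}+z\sqrt{Q_k}$ and $M_k=A_k+\sum_{j=1}^k\eta_j$. Induction in (5) gives

$$T_k=N_k\,g(m_k)+M_k. \tag{8}$$

In particular, $g(m_{k-1})=v_k-M_{k-1}/N_{k-1}$. Substituting this in (5) yields

$$T_k=N_k(v_k-\Delta_k)-\frac{2r_k}{N_{k-1}}M_{k-1}+(A_k-A_{k-1})+\eta_k. \tag{9}$$

All these variables are square integrable, by induction using Lemma 3.1 and (3).

*Step 3: The noise terms.* The two members of each pair in $Q_k$ belong to the same stage. Hence $EQ_k\le\bar\sigma^2N_k$ and $E(Q_k-Q_{k-1})\le2\bar\sigma^2r_k$. Since $\sqrt{Q_k}-\sqrt{Q_{k-1}}\le\sqrt{Q_k-Q_{k-1}}$, we obtain

$$\|A_k\|\le\kappa\sqrt{N_k},\qquad\|A_k-A_{k-1}\|\le\kappa\sqrt{2r_k}. \tag{10}$$

Write

$$t_k=\|T_k\|,\qquad w_k=\frac{BN_k}{r_k},\qquad y_k=N_k\sqrt{\frac\tau{r_k}},\qquad\Lambda^2=\sum_{k=1}^K\|\eta_k\|^2 .$$

Conditionally on everything up to the middle of stage $k$, the summands of $\eta_k$ are independent and centered. The $\eta_k$ are therefore orthogonal, and $\|M_k\|\le\kappa\sqrt{N_k}+\Lambda$ for $k\le K$. By (3) and Lemma 3.1,

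$$\|\eta_k\|^2\le\frac{N_k^2}{r_k}\bigl(BE|\Delta_k|+\tau\bigr)\le w_kt_{k-1}+w_k^2+2y_k^2. \tag{11}$$

Consequently, $\|\eta_k\|\le0.02\,t_{k-1}+C(w_k+y_k)$.

*Step 4: Contraction.* Lemma 3.1 and (7) give

$$N_k\|v_k-\Delta_k\|\le\frac{1.1}{\sqrt2}\,t_{k-1}+\sqrt2\,w_k+\beta N_k .$$

Take norms in (9). Since $1.1/\sqrt2+0.02<0.8$, we find for $1\le k\le K$ that

$$t_k\le0.8\,t_{k-1}+Cf_k,\qquad f_k:=\kappa\sqrt{r_k}+w_k+y_k+\beta N_k+\Lambda\frac{r_k}{N_k}.$$

By (7), $f_{k-1}\le1.21f_k$ for $k\ge2$. Also, $t_0\le N_0(B+\beta)+\kappa\sqrt{N_0}\le Cf_1$. Because $0.8\cdot1.21<1$, induction gives

$$\max(t_{k-1},t_k)\le Cf_k\qquad(1\le k\le K). \tag{12}$$

*Step 5: The bound on $\Lambda$.* Insert (12) into (11) and sum over $k$. Using $w_k\beta N_k=y_k^2$ and $w_kr_k/N_k=B$, we get

$$\Lambda^2\le C\Gamma^2+CKB\Lambda,\qquad\Gamma^2:=\sum_{k=1}^K\bigl(\kappa w_k\sqrt{r_k}+w_k^2+y_k^2\bigr).$$

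Thus $\Lambda\le C(\Gamma+KB)$. Now (8) and (12) imply

$$\|N_Kg(m_K)+A_K\|\le t_K+\Lambda\le C\bigl(\kappa\sqrt{r_K}+\beta n+KB+\Gamma\bigr). \tag{13}$$

*Step 6: Conclusion.* We have

$$nR_n=\frac n{N_K}\bigl(N_Kg(m_K)+A_K\bigr)-\frac{n-N_K}{N_K}A_K+(S_n-S_{N_K}).$$

Since $n-N_K\le2.2\,r_K$, the last two terms have norm at most $C\kappa\sqrt{r_K}$. Stage $k$ has length $2r_k$. Step 1 therefore shows that $r_K\le C\varphi(n)$, that $K\le C\int_1^ndx/\varphi$, and that $\Gamma^2$ is at most $C$ times the last integral in (6). The claim follows from (13). □

We use three schedules. The first depends on the budget $n$, and the other two can be run indefinitely:

$$\psi_1(x)=\min\{x,\,(n-x)_++n^{2/3}\},\qquad\psi_2(x)=x^{4/5},\qquad\psi_3(x)=\frac x{1+\log x}.$$

**COROLLARY 3.3.** *Let Assumption 2.1 hold and let $n\ge N_0$.*

(1) *If $(B,0)$ is admissible and $\psi=\psi_1$, then $\|R_n\|\le C(\kappa+B)\,n^{-2/3}$.*

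(2) *If $(B,0)$ is admissible and $\psi=\psi_2$, then $\|R_n\|\le C(\kappa+B)\,n^{-3/5}$.*

(3) *If $\sup_uE_uW^{2+p}<\infty$ for some $p>0$ and $\psi=\psi_3$, then $\|R_n\|=O((n\log n)^{-1/2})$.*

*In each case,*

$$\sum_{j<n}\|g(\hat s_j)\|\le C'\sqrt n, \tag{14}$$

*where $C'$ does not depend on $n$. In (1) and (2), $C'=C(\kappa+B)$.*

**PROOF.** For $\psi_1$, split the integrals according to which term attains the minimum. This gives $\varphi(n)\le2n^{2/3}$ and

$$\int_1^n\frac{dx}\varphi\le C\log n,\qquad\int_1^n\frac{x\,dx}{\varphi^{3/2}}\le C(\sqrt n+n^{2/3}),\qquad\int_1^n\frac{x^2dx}{\varphi^3}\le C(\log n+n^{2/3}).$$

For $\psi_2$, these integrals are at most $Cn^{1/5}$, $Cn^{4/5}$ and $Cn^{3/5}$. This proves (1) and (2).

For $\psi_3$, they are $O(\log^2n)$, $O(\sqrt n\log^{3/2}n)$ and $O(\log^4n)$, and $\int_1^nx^2\varphi^{-2}dx=O(n\log^2n)$. Take $B=\sqrt n/\log^3n$. Proposition 2.3(1) allows $\tau=O(B^{-p})$, which proves (3).

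Finally, $\|g(\hat s_j)\|\le\kappa j^{-1/2}+\|R_j\|$ for $j\ge N_0$, and the earlier terms of (14) equal $|g(m_0)|$. This gives (14) in cases (2) and (3). In case (1), apply Theorem 3.2 at time $j\le n$ with the schedule for budget $n$. It gives $\|g(\hat s_j)\|\le C(\kappa+B)(j^{-1/2}+n^{1/3}/j)$, and summation yields (14). □

For bounded losses the bound does not depend on the distribution of $X$. Let $\Phi$ be the standard normal distribution function.

**COROLLARY 3.4.** *Let Assumption 2.1 hold with plain sampling, and let $l$ take values in an interval of length $B$. Take $z=0$ and $\psi=\psi_1$. For every zero $s^*$ of $g$ and every $n\ge N_0$,*

$$\Bigl\|g(\hat s_n)+\frac1n\sum_{i\le n}H_i(s^*)\Bigr\|\le CB\,n^{-2/3}. \tag{15}$$

*If $\sigma^2=\operatorname{var}H(s^*)>0$, then also*

$$\sup_x\bigl|P(\sqrt n\,g(\hat s_n)\le\sigma x)-\Phi(x)\bigr|\le C(B/\sigma)^{2/3}n^{-1/9}.$$

**PROOF.** Here $(B,0)$ is admissible and $\bar\sigma\le B$. By (3) and (14),

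$$\Bigl\|S_n-\sum_{i\le n}H_i(s^*)\Bigr\|^2\le B\sum_{j<n}E|g(\hat s_j)|\le CB^2\sqrt n .$$

Corollary 3.3(1) now gives (15).

Put $\delta=(B/\sigma)^{2/3}n^{-1/9}$. We may assume $\delta\le1$. By Chebyshev's inequality, the variable in (15) exceeds $\delta\sigma/\sqrt n$ in absolute value with probability at most $C\delta$. The Berry-Esseen error of $\sum_iH_i(s^*)$ is at most $CB/(\sigma\sqrt n)\le C\delta$. Since $\Phi$ is Lipschitz, the second claim follows. □

### 3.3. Consistency, Asymptotic Normality and Confidence Intervals

**ASSUMPTION 3.5.**

(1) $g$ has a unique zero $s^*$, and $a<s^*<b$.

(2) The laws of $H(a)^2+H(b)^2$ under $P_u$, $u\in I$, are uniformly integrable.

(3) $\sigma^2(u):=\operatorname{var}_uH(u)$ is continuous at $s^*$.

We write $\sigma=\sigma(s^*)$. For plain sampling, part (2) follows from Assumption 2.1. So does part (3), by inequality (3) and Proposition 2.3(1).

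Fix $q>0$. Run the algorithm for $z\in\{-q,0,q\}$ on the same scenarios, and mark the runs by a superscript $z$. The sampler follows the point estimate: $u_0=m_0$ and $u_k=\Pi m^0_{k-1}$. Let $Z$ be standard normal, with positive and negative parts $Z_+$ and $Z_-$.

**THEOREM 3.6.** *Let Assumptions 2.1 and 3.5 hold, together with the hypotheses of one of the three cases of Corollary 3.3.*

(1) *$\hat s_n^0\to s^*$ in probability. For $\psi_2$ and $\psi_3$, the convergence is almost sure.*

(2) *Jointly for $z\in\{-q,0,q\}$,*

$$-\sqrt n\,g(\hat s_n^z)\Rightarrow\sigma(Z+z).$$

(3) *If $\sigma>0$, then $P(\hat s_n^{-q}\le s^*\le\hat s_n^{q})\to2\Phi(q)-1$.*

(4) *Suppose that $g(s^*\pm h)\sim\mp\mu_\pm h^\nu$ as $h\downarrow0$, with $\mu_+,\mu_-,\nu>0$. Then*

$$n^{1/(2\nu)}(\hat s_n^0-s^*)\Rightarrow\Bigl(\frac{\sigma Z_+}{\mu_+}\Bigr)^{1/\nu}-\Bigl(\frac{\sigma Z_-}{\mu_-}\Bigr)^{1/\nu}.$$

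*In particular, if $g$ is differentiable at $s^*$ and $g'(s^*)\neq0$, then*

$$\sqrt n\,(\hat s_n^0-s^*)\Rightarrow\mathcal N\bigl(0,\sigma^2/g'(s^*)^2\bigr). \tag{16}$$

**PROOF.** Corollary 3.3 gives $\|g(\hat s^0_n)\|=O(n^{-1/2})$. As $g$ is monotone with a unique zero, convergence in probability follows. For $\psi_2$ and $\psi_3$, the series $\sum_kEg(m^0_k)^2$ is bounded by a multiple of

$$\sum_kN_k^{-1}\le C\int_1^\infty\frac{dx}{x\varphi(x)}<\infty .$$

This proves (1).

For (2), let $U_i=\Pi\hat s^0_{i-1}$ be the parameter from which scenario $i$ is drawn. Then $\xi_i^0=H_i(U_i)-g(U_i)$ has conditional variance $\sigma^2(U_i)$, and $|g(U_i)|\le|g(\hat s^0_{i-1})|$. For each $\delta>0$, Assumption 3.5 provides a constant $C_\delta$ with

$$|\sigma^2(u)-\sigma^2|\le\delta+C_\delta|g(u)|\qquad(u\in I).$$

Hence (14) implies

$$\frac1n\sum_{i\le n}E|\sigma^2(U_i)-\sigma^2|\to0. \tag{17}$$

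Because $H$ is monotone, Assumption 3.5(2) makes the variables $(\xi_i^0)^2$ uniformly integrable, so the Lindeberg condition holds. A martingale array that satisfies this condition, and whose total conditional variance converges in probability to a constant, is asymptotically normal with that variance (Hall and Heyde 1980, Corollary 3.1). Thus $S_n^0/\sqrt n\Rightarrow\sigma Z$.

The summands $(\xi^0_{2j}-\xi^0_{2j-1})^2$ of $Q_K^0$ are uniformly integrable and have conditional means $2\sigma^2(U_{2j-1})$. Averages of uniformly integrable martingale differences tend to zero in $L^1$, by truncation. Since $N_K/n\to1$, relation (17) gives $Q^0_K/n\to\sigma^2$ in probability.

For the other two runs, (3) and (14) show that every admissible pair satisfies

$$\limsup_n\frac1n\sum_{i\le n}E(\xi_i^z-\xi_i^0)^2\le\tau .$$

By Proposition 2.3(1) and uniform integrability, $\tau$ can be made arbitrarily small. It follows that $S_n^z-S_n^0=o_P(\sqrt n)$. The triangle inequality also gives

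$$\Bigl(\sqrt{Q_K^z}-\sqrt{Q_K^0}\Bigr)^2\le2\sum_{i\le n}(\xi_i^z-\xi_i^0)^2=o_P(n).$$

Corollary 3.3 now yields $-\sqrt n\,g(\hat s_n^z)=S_n^0/\sqrt n+z\sigma+o_P(1)$, which is (2).

The event in (3) equals $\{g(\hat s_n^{-q})\ge0\ge g(\hat s_n^q)\}$. By (2), its probability tends to $P(|Z|\le q)$. Part (4) follows from (1) and (2) by inverting the expansion of $g$. □

**REMARK 3.7.** (1) Consider the setting of Dunkel and Weber (2010), with $X$ and the likelihood ratios bounded and $\sigma^2(\cdot)$ continuous at $s^*$. By Proposition 2.3(1), the limit (16) holds there for all three schedules. The normalization counts all simulated scenarios, rather than those in an averaging window.

(2) If $l$ is convex and $g(a)>0>g(b)$, the root is unique, and part (4) applies with $\nu=1$ and $\mu_\pm=|g'_\pm(s^*)|$. At a kink the limit is not normal, as is also true of sample expectiles (Holzmann and Klar 2016). The interval in part (3) remains asymptotically exact, and it uses neither $\nu$ nor $\mu_\pm$.

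## 4. Case Studies: Limitations of Other Algorithms

In this section sampling is plain and $L=-X$.

### 4.1. Polyak-Ruppert Averaging

Averaging is known to be sensitive to a rough derivative; see, for example, arXiv:2407.10955, §2.2. The following example satisfies the hypotheses of Theorem 3.16 of Dunkel and Weber (2010), whose conclusion would imply tightness.

**PROPOSITION 4.1.** *Let $L$ be uniform on $\{0,1\}$, $l(x)=x_+^{5/4}$, $\lambda=1/2$ and $I=[-1/2,1/2]$, so that $s^*=0$. Let $s_{i+1}=\Pi(s_i+i^{-\gamma}H_i(s_i))$ with $\gamma=0.7$. Then $n^{-1/2}\sum_{i=n}^{2n}s_i$ is not tight.*

**PROOF.** Here $g'(0)=-5/8$, and convexity gives $g(s)+\frac58s\ge\frac12(-s)_+^{5/4}$ on $I$. With all sums taken over $n\le i\le2n$,

$$\tfrac58\sum s_i\ge\tfrac12\sum(-s_i)_+^{5/4}+\sum\bigl(H_i(s_i)-g(s_i)\bigr)-\sum H_i(s_i).$$

The second sum on the right has bounded martingale differences, so it is $O_P(\sqrt n)$.

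For some $c>0$ we have $sg(s)\le-cs^2$ on $I$. Hence $Es_{i+1}^2\le(1-2ci^{-\gamma})Es_i^2+Ci^{-2\gamma}$, and so $Es_i^2=O(i^{-\gamma})$. By the classical Robbins-Monro results (Theorems 3.8 and 3.13 of Dunkel and Weber), $s_i\to0$ almost surely and $i^{\gamma/2}s_i$ has a nondegenerate normal limit. The projection is thus eventually inactive, and then $H_i(s_i)=i^\gamma(s_{i+1}-s_i)$. Summation by parts shows that the third sum is $O_P(n^{\gamma/2})$.

Finally, $P(s_i\le-i^{-\gamma/2})\to p>0$. With probability at least $p/2-o(1)$, a proportion of at least $p/2$ of the indices therefore satisfies $s_i\le-i^{-\gamma/2}$. On that event, the first sum is at least a positive multiple of $n^{1-5\gamma/8}=n^{9/16}$. □

### 4.2. One Value per Scenario

Call an algorithm *value-based* if it chooses $s_i\in I$ from the past and observes only $H_i(s_i)$. Robbins-Monro schemes, their averages and stochastic bisection are of this type.

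Let $l=\mathbf 1_{(0,\infty)}$, $\lambda=1/2$ and $I=[-1/2,1/2]$. For $|\theta|<1/2$, let $L-\theta$ have density $1/4$ on $(-2,0)$ and $1/8$ on $(0,4)$. Denote the function (1) by $g_\theta$. Theorem 3.6 applies to each of these models, with $s^*=\theta$ and $\sigma=1/2$.

**PROPOSITION 4.2.** *No sequence of value-based estimators satisfies $\sqrt n\,g_\theta(\hat s_n)\Rightarrow\mathcal N(0,1/4)$ for every $|\theta|<1/2$.*

**PROOF.** Otherwise $\sqrt n(\hat s_n-\theta)$ would converge, for every $\theta$, to the law $\rho$ of $4Z_+-2Z_-$.

Draw $\theta$ uniformly from $(-1/4,1/4)$ and fix $t>0$. Generate the observations either at $\theta$ or at $\theta+t/\sqrt n$. For large $n$, each observation is Bernoulli up to a shift, with parameter in $[3/8,3/4]$, and the two parameters differ by at most $t/(4\sqrt n)$. The relative entropy of two Bernoulli laws is at most $(p-p')^2/(p'(1-p'))$. By the chain rule, the two joint laws of $\theta$ and the observations have relative entropy at most $t^2/3$.

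Under the first law, $\sqrt n(\hat s_n-\theta)\Rightarrow\rho$. Under the second, the limit is the translate $\rho_t$, because the law of $\theta+t/\sqrt n$ approaches that of $\theta$ in total variation. Data processing and weak lower semicontinuity give $\mathrm{KL}(\rho\|\rho_t)\le t^2/3$.

The density of $\rho$ jumps at $0$. For small $t$, the interval $(0,t)$ therefore contributes at least a positive multiple of $t$ to $\int(\sqrt{d\rho}-\sqrt{d\rho_t})^2$. This integral is at most $\mathrm{KL}(\rho\|\rho_t)$, a contradiction. □

### 4.3. Limited Memory

The next result concerns the exponent in (15). It is a version for independent scenarios of the lower bound of Guha and McGregor (2009). We follow their idea of forcing the algorithm to recall one of many hidden bits.

**THEOREM 4.3.** *There is an absolute constant $c>0$ with the following property. Let $1\le M\le c\sqrt n$. Consider an algorithm that reads $L_1,\dots,L_n$ once, carries at most $M$ bits between scenarios, and returns $\hat s$. It may know $n$ and consult an independent random string freely. For $l=\mathbf 1_{(0,\infty)}$ and $\lambda=1/2$, some law of $L$ on $[-1,1]$, with density at most $1$ and $g(0)=0$, satisfies*

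$$P\Bigl(\Bigl|g(\hat s)+\frac1n\sum_{i\le n}H_i(0)\Bigr|\ge c\,(nM)^{-2/3}\Bigr)\ge\frac1{10}.$$

**PROOF.** Put $r=\lceil(10nM)^{2/3}\rceil$, $w=1/(40r)$ and $d=nw$. For small $c$ we have $d\ge30$. Then $p:=(d+1)/\sqrt r$ satisfies $pM\le1/200$.

Divide $[-1,1]$ into $40r$ equal cells, numbered from the left starting at $0$, and give each cell probability $w$. Independent fair bits $\theta_j$ decide whether the mass of cell $j$ is uniform on its left or its right half. We bound the probability of error averaged over $\theta$.

Let $V$ be the number of positive $L_i$ and let $F=1/2-g$. The remainder in the statement is $V/n-F(\hat s)$. Put $J=\lfloor V/d\rfloor$, and let $G$ be the event that $V/d-J\in[1/4,3/4]$. On $G$, a remainder smaller than $w/4$ in absolute value forces $\hat s$ into the interior of the occupied half of cell $J$. The output then reveals $\theta_J$.

We first bound $P(G)$. The probability function of $V$ is unimodal and at most $n^{-1/2}$, so its total variation is at most $2n^{-1/2}$. Each interval $[jd,(j+1)d)$ contains at most $d+1$ integers, and $G$ holds for at least $d/2-1$ of them. Comparing the smallest and largest probability in each interval gives

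$$P(G)\ge\frac{d/2-1}{d+1}-\frac d{\sqrt n}\ge0.44 .$$

Generate each scenario from a fair sign, a uniformly chosen pair of mirror-image cells, and a uniform offset within the occupied half. These variables are independent of each other and of $\theta$. Let $\mathcal A$ be the set of cells in the pairs chosen by the last $r$ scenarios. Since $J$ depends only on the signs, $P(J\in\mathcal A)\le1/20$.

Now condition on the random string, the first $n-r$ signs, the last $r$ pairs and offsets, and $(\theta_j)_{j\in\mathcal A}$. Let $\Sigma$ be the memory content after $n-r$ scenarios. The bits outside $\mathcal A$ remain independent and fair. The last $r$ signs are independent of $(\theta,\Sigma)$. They determine $J$ and $G$ and, together with $\Sigma$, the output.

For $j\notin\mathcal A$, put $e_j=E|P(\theta_j=1\mid\Sigma)-1/2|$. Pinsker's inequality and the independence of the bits give

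$$2\sum_{j\notin\mathcal A}e_j^2\le\sum_{j\notin\mathcal A}\mathrm I(\theta_j;\Sigma)\le M\log2,$$

where $\mathrm I$ is mutual information. Also, $p_j:=P(J=j)\le p$, because a symmetric binomial variable with $r$ trials has point probabilities at most $r^{-1/2}$. The conditional probability that $G$ holds, that $J\notin\mathcal A$, and that $\theta_J$ is identified is therefore at most

$$\tfrac12P(G)+\sum_{j\notin\mathcal A}p_je_j\le\tfrac12P(G)+\sqrt{pM/2}\le\tfrac12P(G)+\tfrac1{20}.$$

Removing the conditioning, the remainder is at least $w/4$ in absolute value with probability at least $0.22-0.1>1/10$. Some value of $\theta$ attains this bound, and $w/4\ge c(nM)^{-2/3}$ for small $c$. □

**REMARK 4.4.** Theorem 4.3 counts bits, whereas our algorithm stores reals. On these instances, take $I=[-1,1]$, $m_0=-1$ and $\psi=\psi_1$. Rounding the scenarios to $O(\log n)$ digits preserves all comparisons with probability $1-O(1/n)$. The state can then be rebuilt from the random string and from a bounded number of counts, indices and rounded scenarios per stage. There are $O(\log n)$ stages, so $O(\log^2n)$ bits suffice. The upper and lower bounds thus agree up to logarithmic factors.

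## 5. Application: Credit Portfolio Models

In the Normal Copula Model, $L$ is a finite sum of positive exposures times default indicators, and the indicators are independent given a Gaussian factor $\zeta$. Hence $L$ takes finitely many values in some interval $[0,L_+]$. Let $\Psi(\theta,\zeta)=\log E[e^{\theta L}\mid\zeta]$.

We use the conditional exponential twisting of Dunkel and Weber (2010, §5.1), with a cap $\bar\theta$ on the twist. Let $\theta_u(\zeta)$ maximize $\theta u-\Psi(\theta,\zeta)$ over $[0,\bar\theta]$, and set

$$\frac{dP}{dP_u}=\exp\bigl(-\theta_u(\zeta)L+\Psi(\theta_u(\zeta),\zeta)\bigr)\le e^{\bar\theta L_+}.$$

Let $l$ be continuous and nondecreasing, and suppose that $g$ has a unique zero, lying in $(a,b)$. Then $H$ is uniformly bounded on $I$, so Assumptions 2.1 and 3.5(2) hold and some pair $(B,0)$ is admissible. By strict convexity of $\Psi(\cdot,\zeta)$, the twist is continuous in $u$. Dominated convergence then shows that

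$$\sigma^2(u)=E\Bigl[(l(L-u)-\lambda)^2\frac{dP}{dP_u}\Bigr]-g(u)^2$$

is continuous. Theorem 3.6 therefore applies with all three schedules. It covers piecewise linear losses whose root lies at a kink of $g$, the power loss of Proposition 4.1, and nonconvex losses.

## 6. Concluding Remarks

On the scale of $g$, a normal limit and asymptotically exact confidence intervals for SR can be obtained in one pass and constant memory. Under the stated conditions on the simulation output, $g$ need only be continuous and decreasing with a unique root. Its local shape enters only when the result is converted into monetary units.

The estimator differs from the Polyak-Ruppert average, and §4 shows that a change of algorithm is necessary. The exponent $2/3$ is optimal over bounded losses, but the hard instances use the VaR loss, so we claim no optimality within the convex subclass. We have not optimized the absolute constants or tested the algorithm numerically.
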